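\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\Cas}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\begin{document}

\title{Sample-optimal estimation of mixed states with inefficient continuous time measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a fixed continuous time measurement on $n$ identically prepared $d$-level systems. Each of the $d^2$ collective one-body observables is coupled to its own field, and the fields are read by homodyne detectors of efficiency $\eta\in(0,1]$. Detector loss is the only imperfection in the model.

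We show that $O(rd/(\sqrt\eta\,\epsilon^2))$ copies suffice to estimate any state of rank at most $r$ with expected trace norm error $\epsilon$, and that for small $\epsilon$ this order cannot be improved by any estimator based on the same record. For every fixed efficiency, however low, this is the optimal sample complexity over all quantum measurements, up to a constant factor.

For fixed $d$ we also find the exact asymptotic minimax Hilbert--Schmidt risk of the record on every unitarily invariant open set of states. It is given by the Holevo bound with its commutator term multiplied by $\eta^{-1/2}$.

The proofs rest on an exact reduction, valid for all $n$, to a classical filtering problem in reversed time. Its error is bounded above through the growth of a random matrix product, and below through an entropy balance.
\end{abstract}

\section{Introduction}

Suppose that $n$ quantum systems of dimension $d\geq2$ have been prepared in the same unknown state $\rho$. When $\rho$ is mixed, the best estimators require a joint measurement, and the gain grows with the dimension. To reach error $\epsilon$ in trace norm one needs of the order of $d^3/\epsilon^2$ copies if they are measured one at a time, even adaptively \cite{CHLLS}, but only $d^2/\epsilon^2$ if they are measured together \cite{OW,HHJWY}. For states of rank at most $r$ the optimal number is of order $rd/\epsilon^2$ \cite{OW,SSW}.

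The known measurements which achieve this involve coherent processing of all the copies, typically a Schur transform. Gu\c{t}\u{a}, Janssens and Kahn \cite{GJK} proposed a different way of realizing a joint measurement: couple the systems collectively to a field, and monitor the field. They proved that an adaptive scheme of this kind is asymptotically optimal for mixed qubit states other than the tracial state. Their proof uses a Gaussian approximation in fixed dimension, and their detectors are ideal.

In this paper we ask whether monitoring a field delivers the full advantage of joint measurements in high dimension, and whether the advantage survives when most of the light is lost. The answer to both questions is yes.

We couple all collective one-body observables to vacuum fields with equal strength, and perform homodyne detection with efficiency $\eta$. There is no preliminary measurement and no feedback. The integrated photocurrents form a Hermitian matrix $Y_u$. The estimator is obtained by taking the time ordered exponential $h_u$ of $Y/2$, shrinking the eigenvalues of $\log(h_u^*h_u)$, and averaging over $u$.

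The main result is Theorem \ref{th.main}. Provided the measurement lasts at least the time $t_*$ of \eqref{eq.tstar}, the minimax expected trace norm error of this experiment over states of rank at most $r$ is
\begin{equation}\label{eq.rate}
\min\Big\{1,\ \sqrt{\frac{rd}{\sqrt\eta\,n}}\Big\},
\end{equation}
up to universal constants, for all $n,d,r,\eta$. Our estimator attains it without knowing $r$. Loss therefore acts as if the number of copies were reduced from $n$ to $\sqrt\eta\,n$. In particular, for general states and small $\epsilon$, the scheme needs fewer copies than any ideal single-copy strategy as soon as $\eta$ exceeds a constant multiple of $d^{-2}$.

Theorem \ref{th.asymptotic} gives the exact constant in fixed dimension. If $\mu_1,\dots,\mu_d$ are the eigenvalues of $\rho$, and the duration is large compared with $(\log n)/n$, then $n$ times the mean square Hilbert--Schmidt error is asymptotically at most
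\begin{equation}\label{eq.H}
H_\eta(\rho):=d-\Tr\rho^2+\frac1{\sqrt\eta}\sum_{i<j}|\mu_i-\mu_j|,
\end{equation}
uniformly in $\rho$. On a unitarily invariant open set of states, no estimator based on the record has a smaller asymptotic maximum risk. For $\eta=1$ and faithful $\rho$, \eqref{eq.H} is the Holevo bound. All our lower bounds concern this particular apparatus, with arbitrary duration and arbitrary processing of the data.

The measurement itself is not new. With ideal detectors it is the isotropic measurement of Shojaee, Jackson, Riofr\'{\i}o, Kalev and Deutsch \cite{SJRKD}, who used it for pure qubit states. Jackson \cite{Jackson} and Jackson and Caves \cite{JC} studied its convergence to the coherent state measurement in an irreducible representation. The solution \eqref{eq.kraus} and the role of coherent states come from these works. The power $\sqrt\eta$ is familiar from the monitoring of a linear oscillator \cite{DTPW,WM}, where it results from balancing shot noise against back-action. Our task is to prove it for the nonlinear system, uniformly in the dimension, including the regime $n\ll d^2$ in which there are fewer copies than monitored observables.

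The proof has three parts. First we read the record backwards in time, as in quantum retrodiction \cite{GJM}, and find that it is exactly a classical noisy observation of the outcome of Keyl's measurement \cite{Keyl}. Next we bound the error in recovering that outcome. The key fact is that a certain determinant, which compares the ideal and the lossy matrix products, has a logarithm with constant drift. Finally, the entropy of the conditional state gives a matching bound in the opposite direction.

Section \ref{sec.est} recalls what we need about state estimation. Section \ref{sec.meas} defines the measurement and the estimator. The reduction to a classical model is in section \ref{sec.red}, and the model is analysed in section \ref{sec.evol}. The two main theorems are proved in section \ref{sec.opt}. Two It\^o computations are deferred to the appendices.

\section{State estimation}\label{sec.est}

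In fixed dimension the benchmark for quadratic losses is the Holevo bound \cite{Holevo}, which is asymptotically attainable by local asymptotic normality \cite{KG,DGG}. Tsang \cite{Tsang} has proposed to approach it in general models by coupling collective observables to bosonic ancillas. Continuous probing of an ensemble, in a regime where back-action is negligible, was developed as a tomographic method in \cite{SJD}.

In growing dimension, the optimal sample complexity is achieved by Keyl's measurement \cite{OW,PSW} and by random purification followed by pure state tomography \cite{PSTW}. Other descriptions and implementations of optimal joint measurements are given in \cite{LT,NZ,YOPG}. We know of no earlier proof of this sample complexity for mixed states by a continuous time measurement, with or without loss.

\subsection{Notation}

Throughout, $s:=\sqrt\eta$. The Hilbert--Schmidt norm is $\|\cdot\|$ and the trace norm is $\|\cdot\|_1$. Eigenvalues are listed in decreasing order, and vectors in $\mathbb R^d$ are identified with diagonal matrices. Put $\delta_i:=(d+1)/2-i$, so that $\|2\delta\|^2\leq d^3/3$. For a Hermitian matrix $M$ with eigenvalues $m$ let
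\begin{equation}\label{eq.c}
c(M):=\sum_{i<j}(m_i-m_j)=\langle m,2\delta\rangle=\max_{U\in U(d)}\Tr\big(M\,U(2\delta)U^*\big).
\end{equation}
This function is convex and $\|2\delta\|$-Lipschitz. For a state, $c(\rho)\leq d-3+2\mu_1$ and $\Tr\rho^2\geq\mu_1^2$. Hence
\begin{equation}\label{eq.Hmax}
H_\eta(\rho)\leq(d-1)(1+1/s),
\end{equation}
with equality for pure states.

Fix an orthonormal basis $T_1,\dots,T_{d^2}$ of the Hermitian matrices, and recall that $\sum_aT_aAT_a=\Tr(A)\mathbf 1$. The collective observables are
\[
J(A):=\sum_{k=1}^nA^{(k)},\qquad J_a:=J(T_a),\qquad \Cas:=\sum_aJ_a^2 .
\]
For the model of all faithful states with Hilbert--Schmidt loss, the only locally unbiased observables are the centered $T_a$. The real part of their covariance matrix has trace $d-\Tr\rho^2$, and the imaginary part has trace norm $c(\rho)$. So the Holevo bound is $H_1(\rho)$.

\subsection{Keyl's measurement}

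By Schur--Weyl duality, $(\CC^d)^{\otimes n}=\bigoplus_\lambda\mathcal H_\lambda\otimes\CC^{f_\lambda}$ and $g^{\otimes n}=\bigoplus_\lambda\pi_\lambda(g)\otimes\mathbf 1$, where $\lambda$ runs over partitions of $n$ with at most $d$ parts. On $\mathcal H_\lambda$ the operator $\Cas$ is the scalar
\[
\Cas_\lambda=\|\lambda\|^2+c(\lambda).
\]
Let $v_U\in\mathcal H_\lambda$ be the image under $\pi_\lambda(U)$ of a unit highest weight vector. Then
\begin{equation}\label{eq.coherent}
\langle v_U,J(A)v_U\rangle=\Tr(U\lambda U^*A),\qquad
\dim\mathcal H_\lambda\int|v_U\rangle\langle v_U|\,\dd U=\mathbf 1,
\end{equation}
with $\dd U$ the Haar probability measure. Keyl's measurement has outcome $(\lambda,U)$ with density
\[
p_\rho(\lambda,U):=f_\lambda\dim\mathcal H_\lambda\,\langle v_U,\pi_\lambda(\rho)v_U\rangle .
\]
We write $\Lambda:=U\lambda U^*$. This measurement is never performed in our scheme. It serves as a point of comparison.

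\begin{lemma}\label{lem.keyl}
For every $n$ and $\rho$ we have $\E_\rho\|\Lambda-n\rho\|^2\leq nH_1(\rho)\leq2n(d-1)$.
\end{lemma}

\begin{proof}
Let $\beta_i:=\#\{j:\lambda_j<\lambda_i\}-\#\{j:\lambda_j>\lambda_i\}$. Pelecanos, Spilecki and Wright \cite[Theorem 1.3]{PSW} proved that $\E_\rho[U(\lambda+\beta)U^*]=n\rho$. Also $\E_\rho\Cas_\lambda=\Tr(\rho^{\otimes n}\Cas)=nd+n(n-1)\Tr\rho^2$. Expanding the square gives
\[
\E_\rho\|\Lambda-n\rho\|^2=n(d-\Tr\rho^2)-\E_\rho c(\lambda)+2n\,\E_\rho\Tr(\rho\,U\beta U^*).
\]
The vector $\beta$ is an average of permutations of $2\delta$, so $\Tr(\rho\,U\beta U^*)\leq c(\rho)$. Let $D$ be the matrix equal to $2\delta$ in the eigenbasis of $\rho$. The largest eigenvalue of $J(D)$ on $\mathcal H_\lambda$ is $c(\lambda)$, so $\E_\rho c(\lambda)\geq\Tr(\rho^{\otimes n}J(D))=nc(\rho)$. These two bounds and \eqref{eq.Hmax} give the claim.
\end{proof}

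\section{The continuous time measurement}\label{sec.meas}

\subsection{The coupling and the record}

We couple each $J_a$ to a separate bosonic field in the vacuum state, through the quantum stochastic differential equation \cite{HP}
\[
\dd\mathcal U_u=\Big(\tfrac12\sum_aJ_a(\dd A^*_{a,u}-\dd A_{a,u})-\tfrac18\Cas\,\dd u\Big)\mathcal U_u .
\]
Each summand is a coupling of the type used for the energy measurement in \cite{GJK}. Here they act simultaneously and do not commute.

Ideal homodyne detection gives a matrix valued record $Z=\sum_aZ_aT_a$. Its law is described by standard filtering theory \cite{WM}. Call a Hermitian matrix process a Brownian motion if its $d^2$ coordinates are independent standard Brownian motions. On $[0,t]$, the law of $Z$ has density $\Tr(\rho^{\otimes n}K_t^*K_t)$ with respect to Wiener measure, where
\[
\dd K_u=\big(\tfrac12J(\dd Z_u)-\tfrac18\Cas\,\dd u\big)K_u,\qquad K_0=\mathbf 1 .
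\]
Detectors of efficiency $\eta$ show us only
\begin{equation}\label{eq.Y}
Y:=sZ+\sqrt{1-s^2}\,B,
\end{equation}
where $B$ is an independent Brownian motion.

Define invertible $d\times d$ matrices by the Stratonovich equations
\begin{equation}\label{eq.gh}
\dd g_u=\tfrac12\,\dd Z_u\circ g_u,\qquad \dd h_u=\tfrac12\,\dd Y_u\circ h_u,\qquad g_0=h_0=\mathbf 1 .
\end{equation}
In It\^o form, $\dd g^{\otimes n}=(\frac12J(\dd Z)+\frac18\Cas\,\dd u)g^{\otimes n}$. Since $\Cas$ commutes with every $J_a$,
\begin{equation}\label{eq.kraus}
K_u=e^{-u\Cas/4}\,g_u^{\otimes n}.
\end{equation}
The matrix $h_u$ can be computed from the data. When $\eta<1$, the matrix $g_u$ cannot.

\subsection{The estimator}

Let $u_0:=d^2/(\eta n^2)$. For Hermitian $X$, let $\mathsf M_u(X)$ be the unique maximizer of the strictly concave function
\begin{equation}\label{eq.max}
M\mapsto\Tr(MX)-\frac u2\,c(M)-\frac{s(u+u_0)}2\|M\|^2
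\end{equation}
over $\{M\geq0,\ \Tr M=n\}$. After measuring for a time $t$ we output the state
\begin{equation}\label{eq.estimator}
\hat\rho:=\frac1{nt}\int_0^t\mathsf M_u\big(\log(h_u^*h_u)\big)\,\dd u .
\end{equation}

{\bf Remark.} If $X$ has eigenvalues $x$, then $\mathsf M_u(X)$ has the same eigenvectors. Its eigenvalues are the Euclidean projection of $(x-u\delta)/(s(u+u_0))$ onto the decreasing nonnegative vectors with sum $n$. The subtracted vector $\delta$ is the rate at which $x$ grows when the record is pure noise \cite{NRW}. All the processing is done on $d\times d$ matrices.

\section{Reduction to a classical model}\label{sec.red}

Fix $\lambda$. Let $U_0$ be Haar distributed and let $Z,B$ be Brownian motions, all independent. Define $Y,g,h$ by \eqref{eq.Y} and \eqref{eq.gh}. Write
\[
g_uU_0=U_uR_u,\qquad \Lambda_u:=U_u\lambda U_u^*,
\]
with $U_u$ unitary and $R_u$ upper triangular with positive diagonal. A highest weight vector is an eigenvector of $\pi_\lambda(R_u)$, so $\pi_\lambda(g_u)v_{U_0}$ is a multiple of $v_{U_u}$. By It\^o's formula and \eqref{eq.coherent}, the process
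\[
L_u:=e^{-u\Cas_\lambda/2}\,\|\pi_\lambda(g_u)v_{U_0}\|^2
\]
satisfies $\dd L_u=L_u\Tr(\Lambda_u\dd Z_u)$. It is a martingale because $\Lambda_u$ is bounded. Let $\Q_\lambda$ be the law with density $L_u$ on $[0,u]$, and let $\E_\lambda$ be its expectation. Girsanov's theorem gives
\begin{equation}\label{eq.model}
\dd Z_u=\Lambda_u\dd u+\dd W_u,\qquad \dd Y_u=s\Lambda_u\dd u+\dd W'_u ,
\end{equation}
where $W$ and $W'$ are Brownian motions under $\Q_\lambda$ with correlation $s$.

We will use three symmetries, all immediate from the definition.
\begin{itemize}
\item $\Q_\lambda$ is invariant under $(U_u,Y_u)\mapsto(VU_u,VY_uV^*)$ for unitary $V$. So $U_t$ is Haar distributed and independent of the path $U_t^*YU_t$.
\item $\Q_\lambda$ is invariant under $(U_u,Y_u)\mapsto(U_uD,Y_u)$ for diagonal unitary $D$.
\item The process $(U_{t+u},Y_{t+u}-Y_t)_{u\geq0}$ has the same law for all $t$. This follows from the multiplicative form of $g$ and $L$, and the first symmetry.
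\end{itemize}

\begin{theorem}\label{th.reduction}
Fix $t>0$ and $\rho$. Draw $(\lambda,U)$ with density $p_\rho$, and then draw $Y$ from $\Q_\lambda$ conditioned on $U_t=U$. The reversed path $(Y_t-Y_{t-u})_{0\leq u\leq t}$ has the law of the measurement record in the state $\rho^{\otimes n}$. Under this reversal, the matrix $h_t^*h_t$ of the record is the matrix $h_th_t^*$ of the classical model.
\end{theorem}

\begin{proof}
Reversal preserves Wiener measure. The matrix $g_t$ is the limit in probability of the ordered products of the Hermitian matrices $\exp((Z_{u_{k+1}}-Z_{u_k})/2)$. Reversal therefore replaces $g_t$ by $g_t^*$, and likewise $h_t$ by $h_t^*$. By \eqref{eq.kraus}, the reversed ideal record has density
\[
\sum_\lambda f_\lambda\,e^{-t\Cas_\lambda/2}\,\Tr\big(\pi_\lambda(\rho)\pi_\lambda(g_t)\pi_\lambda(g_t)^*\big).
\]
Insert the resolution of the identity \eqref{eq.coherent} between the last two factors. The density becomes $\sum_\lambda\int p_\rho(\lambda,U_t)L_t\,\dd U_0$. As $U_t$ is Haar distributed under $\Q_\lambda$, this is the law of $Z$ in the stated two-step procedure. The noise $B$ is an independent Brownian motion in both descriptions.
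\end{proof}

Thus the record is a randomization of Keyl's outcome, by a kernel which does not depend on $\rho$. What remains is to find how well $\Lambda_t$ can be recovered from the past of $Y$ in \eqref{eq.model}.

\section{Time evolution of the classical model}\label{sec.evol}

In this section we work under $\Q_\lambda$. Put
\[
X_u:=\log(h_uh_u^*),\qquad \hat\Lambda_u:=\mathsf M_u(X_u),\qquad
\bar\Lambda_u:=\E_\lambda[\Lambda_u\,|\,Y_{[0,u]}],
\]
and let $m_u:=\E_\lambda\|\Lambda_u-\bar\Lambda_u\|^2$ be the error of the optimal filter. Time averages are denoted by $\Av_tF:=t^{-1}\int_0^t\E_\lambda F_u\,\dd u$.

\subsection{The error of the estimator}

The observed product $h$ contains the signal only with weight $s$, mixed with noise which does not commute with it. Nevertheless it retains at least a fraction $s$ of the ideal growth rate $\lambda+\delta$.

\begin{lemma}\label{lem.growth}
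Let $x_t$ be the eigenvalues of $X_t$. For every decreasing $\nu\in\mathbb R^d$,
\[
\E_\lambda\langle\nu,x_t\rangle\geq st\,\langle\nu,\lambda+\delta\rangle .
\]
\end{lemma}

The proof is in Appendix \ref{app.growth}. The next lemma says that such growth is possible only if the eigenvectors of $X_u$ follow those of $\Lambda_u$. It is a form of the potential argument for ``follow the regularized leader'' in online learning \cite{SS}, and is proved in Appendix \ref{app.potential}.

\begin{lemma}\label{lem.potential}
Let $\mathcal K$ be a compact, convex, unitarily invariant set of Hermitian matrices. Let $\theta(u)=\theta_0+\theta_1u$ with $\theta_0>0$ and $\theta_1\geq0$, and define
\[
\Phi(X,u):=\max_{M\in\mathcal K}\Big\{\Tr(MX)-\frac u2c(M)-\frac{\theta(u)}2\|M\|^2\Big\}.
\]
If $M_u$ is the maximizer at $(X_u,u)$, then
\[
\E_\lambda\Phi(X_t,t)\leq\E_\lambda\int_0^t\Big(s\,\Tr(M_u\Lambda_u)-\frac{\theta_1}2\|M_u\|^2+\frac{d^2}{2\theta(u)}\Big)\dd u .
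\]
\end{lemma}

We now combine the two. Set
\begin{equation}\label{eq.Delta}
\Delta:=\frac{d^2}{\eta nt}\Big(1+\log\Big(1+\frac{\eta n^2t}{d^2}\Big)\Big),\qquad
\kappa:=\frac{d^3+d^{5/2}t^{-1/2}}{s}.
\end{equation}

\begin{theorem}\label{th.tracking}
For every $\lambda$ and $t>0$,
\begin{align}
\Av_t\|\hat\Lambda-\Lambda\|^2&\leq(1/s-1)\,c(\lambda)+n\Delta,\label{eq.track}\\
\Av_t\,c(\bar\Lambda)&\geq c(\lambda)-\kappa .\label{eq.spread}
\end{align}
\end{theorem}

\begin{proof}
Let $\nu\in\mathcal K$ be decreasing. Test the maximum defining $\Phi(X_t,t)$ with the matrix equal to $\nu$ in the eigenbasis of $X_t$. Since $\langle\nu,\delta\rangle=c(\nu)/2$, Lemma \ref{lem.growth} gives
\begin{equation}\label{eq.lowerPhi}
\E_\lambda\Phi(X_t,t)\geq st\langle\nu,\lambda\rangle-\frac{(1-s)t}2c(\nu)-\frac{\theta(t)}2\|\nu\|^2 .
\end{equation}

First take $\mathcal K=\{M\geq0,\ \Tr M=n\}$, $\theta(u)=s(u+u_0)$ and $\nu=\lambda$. Then $M_u=\hat\Lambda_u$, and the first two terms of the integrand in Lemma \ref{lem.potential} add up to $\frac s2(\|\lambda\|^2-\|\hat\Lambda_u-\Lambda_u\|^2)$. Comparison with \eqref{eq.lowerPhi} yields
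\[
\frac{st}2\,\Av_t\|\hat\Lambda-\Lambda\|^2\leq\frac{(1-s)t}2c(\lambda)+\frac{su_0}2\|\lambda\|^2+\frac{d^2}{2s}\log\Big(1+\frac t{u_0}\Big).
\]
As $\|\lambda\|\leq n$, this is \eqref{eq.track}.

Next take for $\mathcal K$ the convex hull of the unitary orbit of $\nu=2\delta$, and let $\theta=\sqrt{t/d}$ be constant. The matrix $M_u$ is a function of $Y_{[0,u]}$, so \eqref{eq.c} gives $\E_\lambda\Tr(M_u\Lambda_u)=\E_\lambda\Tr(M_u\bar\Lambda_u)\leq\E_\lambda c(\bar\Lambda_u)$. Using $c(2\delta)=\|2\delta\|^2\leq d^3/3$ we obtain
\[
s\big(c(\lambda)-\Av_tc(\bar\Lambda)\big)\leq\frac{d^3}6+\frac{\theta d^3}{6t}+\frac{d^2}{2\theta}\leq s\kappa .\qedhere
\]
\end{proof}

\subsection{The entropy balance}

To bound the error from below we follow the entropy of the filter, an approach which has a classical counterpart in \cite{MN}. Let
\[
\sigma_u:=\E_\lambda\big[\,|v_{U_u}\rangle\langle v_{U_u}|\ \big|\ Y_{[0,u]}\big].
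\]
By \eqref{eq.kraus}, $\Q_\lambda$ describes our measurement applied to the random vector $v_{U_0}$, and $v_{U_u}$ is the conditional state given $U_0$ and the ideal record. So $\sigma_u$ is the conditional state given the lossy record, starting from the tracial state on $\mathcal H_\lambda$. It solves the stochastic master equation \cite{WM}
\begin{equation}\label{eq.sme}
\dd\sigma=-\tfrac18\sum_a[J_a,[J_a,\sigma]]\,\dd u+\tfrac s2\sum_a(\tilde J_a\sigma+\sigma\tilde J_a)\,\dd\xi_a ,
\end{equation}
where $\tilde J_a:=J_a-\Tr(\sigma J_a)$ and the innovations $\xi_a$ are independent Brownian motions.

The state $\sigma_u$ stays invertible. Indeed, expanding the unnormalized filter in the completely positive term $\frac{1-\eta}4\sum_aJ_a\cdot J_a$ shows that it dominates $K'_u\sigma_0K'^*_u$. Here $K'$ solves $\dd K'=(\frac s2J(\dd Y)-\frac18\Cas\,\dd u)K'$ with $K'_0=\mathbf 1$, and is invertible.

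In an eigenbasis of $\sigma_u$, with eigenvalues $p_i$, define
\[
w_{ij}:=\frac{p_i+p_j}2\sum_a|(\tilde J_a)_{ij}|^2,\qquad y_{ij}:=\frac{|p_i-p_j|}{p_i+p_j},
\]
and put $\mathcal V_u:=\sum_{i,j}w_{ij}$ and $\mathcal I_u:=\sum_{i,j}w_{ij}y_{ij}^2$. Then $4\mathcal I_u$ is the sum over $a$ of the quantum Fisher informations of $\sigma_u$ for the rotations generated by $J_a$ \cite{BC}. The quantity $\mathcal V_u$ is the sum of the variances of the $J_a$. By \eqref{eq.coherent} it equals $\Cas_\lambda-\|\bar\Lambda_u\|^2$, so
\begin{equation}\label{eq.V}
\E_\lambda\mathcal V_u=c(\lambda)+m_u .
\end{equation}

\begin{theorem}\label{th.entropy}
For every $\lambda$ and $t>0$,
\begin{equation}\label{eq.entropy}
\Av_t\mathcal I\leq\eta\big(c(\lambda)+\Av_tm\big),\qquad
\Av_t\,c(\bar\Lambda)\leq s\big(c(\lambda)+\Av_tm\big).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is trivial for $s=1$, so let $s<1$. By \eqref{eq.sme} and It\^o's formula, the entropy $-\Tr(\sigma\log\sigma)$ has drift
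\[
\frac18\sum_{a,i,j}\frac{\log p_i-\log p_j}{p_i-p_j}\Big((p_i-p_j)^2-\eta(p_i+p_j)^2\Big)|(\tilde J_a)_{ij}|^2
=\frac12\sum_{i,j}w_{ij}\,\chi(y_{ij})\,(y_{ij}^2-s^2).
\]
Here $\chi(y):=y^{-1}\mathrm{artanh}\,y$, and quotients are extended by continuity. The function $\chi$ is increasing, so $\chi(y)(y^2-s^2)\geq\chi(s)(y^2-s^2)$. The drift is therefore at least $\frac12\chi(s)(\mathcal I_u-\eta\mathcal V_u)$.

The entropy starts at its largest possible value. If $\tau$ is the first time the smallest eigenvalue of $\sigma$ reaches a given small level, it follows that $\E_\lambda\int_0^{t\wedge\tau}(\mathcal I_u-\eta\mathcal V_u)\dd u\leq0$. The integrand is bounded, and $\tau\to\infty$ as the level tends to zero. With \eqref{eq.V} this proves the first inequality.

For the second, let $E_{kl}$ be the matrix units of an eigenbasis of $\bar\Lambda_u$, and let $\nu$ be its eigenvalues. Then
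\[
|\nu_k-\nu_l|=\big|\Tr\big(\sigma[J(E_{kl}),J(E_{lk})]\big)\big|\leq\sum_{i,j}|p_i-p_j|\,|J(E_{kl})_{ij}|^2 .
\]
Sum over $k,l$ and use $\sum_{k,l}|J(E_{kl})_{ij}|^2=\sum_a|(J_a)_{ij}|^2$. This gives $c(\bar\Lambda_u)\leq\sum_{i,j}w_{ij}y_{ij}$. By Cauchy--Schwarz and the first inequality, $\Av_tc(\bar\Lambda)\leq(\Av_t\mathcal I\cdot\Av_t\mathcal V)^{1/2}\leq s\,\Av_t\mathcal V$.
\end{proof}

The two theorems of this section nearly meet. From \eqref{eq.spread} and \eqref{eq.entropy} we get $\Av_tm\geq(1/s-1)c(\lambda)-\kappa/s$. Since $\Av_t\|\hat\Lambda-\Lambda\|^2=\Av_tm+\Av_t\|\hat\Lambda-\bar\Lambda\|^2$, the bound \eqref{eq.track} shows that our explicit estimator is close to the optimal filter:
\begin{equation}\label{eq.close}
\Av_t\|\hat\Lambda-\bar\Lambda\|^2\leq n\Delta+\kappa/s .
\end{equation}
By stationarity $m_u$ is nonincreasing, since a longer past can only help. Letting $t\to\infty$, we find that its limit satisfies
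\begin{equation}\label{eq.minfty}
(1/s-1)\,c(\lambda)-d^3/\eta\ \leq\ m_\infty\ \leq\ (1/s-1)\,c(\lambda).
\end{equation}

\section{Optimality of the estimator}\label{sec.opt}

We return to the quantum experiment. Below, $\check\rho$ denotes an arbitrary estimator based on the record $Y_{[0,t]}$.

The lower bounds use unitarily invariant priors on $\rho$. Under such a prior, in the representation of Theorem \ref{th.reduction}, $U$ is Haar distributed given $\lambda$. So the classical model has law $\Q_\lambda$ given $\lambda$. By symmetry $\E[\rho\,|\,\lambda,U]=U\gamma U^*$ for a vector $\gamma=\gamma(\lambda)$. Moreover $\rho$ and $Y$ are independent given $(\lambda,U)$. Revealing $\lambda$ can only reduce the Bayes risk, and therefore
\begin{equation}\label{eq.bayes}
\E\|\check\rho-\rho\|^2\geq\E\|U\gamma U^*-\rho\|^2+\E\big\|U\gamma U^*-\E[U\gamma U^*\,|\,\lambda,Y]\big\|^2 .
\end{equation}

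\subsection{Arbitrary dimension and sample size}

Define
\begin{equation}\label{eq.tstar}
t_*:=\frac{4d}{\sqrt\eta\,n}\,\log\Big(e+\frac{\sqrt\eta\,n}d\Big).
\end{equation}

\begin{theorem}\label{th.main}
Let $n\geq1$, $d\geq2$, $1\leq r\leq d$ and $0<\eta\leq1$.

(i) If $t\geq t_*$, the estimator \eqref{eq.estimator} satisfies, for every state $\rho$ of rank at most $r$,
\[
\E_\rho\|\hat\rho-\rho\|^2\leq\frac{6d}{\sqrt\eta\,n},\qquad
\E_\rho\|\hat\rho-\rho\|_1^2\leq\frac{24\,rd}{\sqrt\eta\,n}.
\]

(ii) There is a universal constant $c_0>0$ such that for every $t>0$ and every estimator $\check\rho$ based on the record,
\[
\sup_{\rho\ \mathrm{pure}}\E_\rho\|\check\rho-\rho\|^2\geq\frac{d-1}{\sqrt\eta\,n+d},\qquad
\sup_{\mathrm{rank}\,\rho\leq r}\E_\rho\|\check\rho-\rho\|_1\geq c_0\min\Big\{1,\sqrt{\frac{rd}{\sqrt\eta\,n}}\Big\}.
\]
\end{theorem}

\begin{proof}
{\it Upper bounds.} We apply Jensen's inequality to \eqref{eq.estimator}, and then Theorem \ref{th.reduction} with horizon $u$, for each $u\leq t$. This gives
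\begin{equation}\label{eq.jensen}
n^2\,\E_\rho\|\hat\rho-\rho\|^2\leq\frac1t\int_0^t\E\big\|(\hat\Lambda_u-\Lambda_u)+(\Lambda_u-n\rho)\big\|^2\dd u ,
\end{equation}
where in the integrand $(\lambda,U_u)$ has density $p_\rho$. Under $\Q_\lambda$ the norm $\|\hat\Lambda_u-\Lambda_u\|$ is independent of $U_u$, so its conditional law given $\lambda$ is still its law under $\Q_\lambda$. Lemma \ref{lem.keyl}, \eqref{eq.track} and $c(\lambda)\leq n(d-1)$ now imply
\[
n\,\E_\rho\|\hat\rho-\rho\|^2\leq2(d-1)(1+1/s)+2\Delta .
\]
Put $\ell:=\log(e+sn/d)\geq1$. At $t=t_*$ we have
\[
\Delta=\frac ds\cdot\frac{1+\log(1+4\ell sn/d)}{4\ell}\leq\frac ds\cdot\frac{1+\ell+\log(4\ell)}{4\ell}\leq\frac ds ,
\]
and $\Delta$ decreases with $t$. This proves the first bound. The matrix $\rho-\hat\rho$ is traceless and has at most $r$ positive eigenvalues. Hence $\|\hat\rho-\rho\|_1\leq2\sqrt r\,\|\hat\rho-\rho\|$, which proves the second.

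{\it Pure states.} Take the uniform prior on pure states. Then $\lambda=(n,0,\dots,0)$, $c(\lambda)=n(d-1)$ and $U\gamma U^*=(\Lambda+\mathbf 1)/(n+d)$. The eigenvalues $\nu$ of $\bar\Lambda_u$ are nonnegative with sum $n$, so
\[
c(\bar\Lambda_u)\geq d\nu_1-n\geq d\|\nu\|^2/n-n .
\]
As $m_u=n^2-\E_\lambda\|\nu\|^2$, this says that $\E_\lambda c(\bar\Lambda_u)\geq c(\lambda)-dm_u/n$. Insert it in \eqref{eq.entropy} and let the horizon tend to infinity. We obtain $m_t\geq m_\infty\geq(1-s)(d-1)n^2/(sn+d)$. The right side of \eqref{eq.bayes} is then
\[
\frac{(d-1)(2n+d)+m_t}{(n+d)^2}\ \geq\ \frac{(d-1)\big((1+s)n+d\big)}{(n+d)(sn+d)}\ \geq\ \frac{d-1}{sn+d}.
\]

{\it Rank $r$.} We convert the bound on Fisher information into a bound on mutual information. Logarithmic Sobolev inequalities are also used for tomography lower bounds in \cite{KLMR}.

Let $k:=\min\{r,\lfloor d/2\rfloor\}$ and $\rho=P/k$, with $P$ uniform on the Grassmannian of rank $k$ projections. Its real dimension is $N=2k(d-k)\geq rd/3$. We give it the metric for which $|\nabla q|^2$ is the sum of the squared derivatives of $q$ along the flows $P\mapsto e^{i\alpha T_a}Pe^{-i\alpha T_a}$. In this metric the Ricci curvature is the constant $d$. We use two known facts.
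\begin{itemize}
\item[(a)] The dimensional logarithmic Sobolev inequality \cite[Section 6.8]{BGL}: every smooth positive probability density $q$ satisfies
\[
\int q\log q\,\dd P\leq\frac N2\log\Big(1+\frac1{dN}\int\frac{|\nabla q|^2}q\,\dd P\Big).
\]
\item[(b)] Szarek's bound \cite[Theorem 5.11]{AS}: covering the Grassmannian by trace norm balls of radius $kx$ requires at least $(c_1/x)^N$ balls, with $c_1>0$ universal. By homogeneity there is then a universal $C_1$ such that, for every matrix $M$ and $x>0$, the set $\{P:\|P/k-M\|_1\leq x\}$ has measure at most $(C_1x)^N$.
\end{itemize}

The partition $\lambda$ is independent of $P$. By Theorem \ref{th.reduction}, the posterior density of $P$ given $\lambda$ and a record of length $u$ is
\[
q_u(P)=\Tr(\sigma_uG_P),\qquad G_P:=\dim\mathcal H_\lambda\,\frac{\pi_\lambda(P)}{\Tr\,\pi_\lambda(P)} .
\]
The operators $G_P$ form a covariant measurement on $\mathcal H_\lambda$. The Fisher information of a measurement is at most the quantum Fisher information \cite{BC}, so $\int|\nabla q_u|^2/q_u\,\dd P\leq4\mathcal I_u$.

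Let $I_u$ be the mutual information between $P$ and the record of length $u$. It is nondecreasing in $u$, and at most $\E\int q_u\log q_u\,\dd P$. By \eqref{eq.entropy} and \eqref{eq.minfty},
\[
\limsup_{T\to\infty}\Av_T\mathcal I\leq s\,c(\lambda)\leq snd .
\]
Apply (a), average over $u\leq T$ using Jensen's inequality, and let $T\to\infty$. This gives
\begin{equation}\label{eq.mi}
I_t\leq\frac N2\log\Big(1+\frac{4sn}N\Big).
\end{equation}

Now suppose that $\E\|\check\rho-P/k\|_1\leq\epsilon$. By (b), for every $M$,
\[
\int e^{-N\|P/k-M\|_1/\epsilon}\,\dd P\leq\int_0^\infty\frac N\epsilon\,e^{-Nx/\epsilon}(C_1x)^N\dd x\leq(C_1\epsilon)^N .
\]
The variational formula for relative entropy then gives $I_t\geq-N-N\log(C_1\epsilon)$. Comparing with \eqref{eq.mi}, we find $\epsilon\geq(eC_1)^{-1}(1+12sn/(rd))^{-1/2}$, as required.
\end{proof}

\subsection{The exact constant in fixed dimension}

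\begin{theorem}\label{th.asymptotic}
Fix $d\geq2$ and $0<\eta\leq1$, and let the duration $t=t_n$ satisfy $nt_n/\log n\to\infty$. Then, uniformly over all states,
\begin{equation}\label{eq.sharp}
n\,\E_\rho\|\hat\rho-\rho\|^2\leq H_\eta(\rho)+o(1).
\end{equation}
For every nonempty, relatively open, unitarily invariant set of states $\mathcal O$,
\begin{equation}\label{eq.minimax}
\lim_{n\to\infty}\ \inf_{\check\rho}\ \sup_{\rho\in\mathcal O}\ n\,\E_\rho\|\check\rho-\rho\|^2=\sup_{\rho\in\mathcal O}H_\eta(\rho),
\end{equation}
where the infimum is over estimators based on the record.
\end{theorem}

\begin{proof}
The assumption on $t_n$ gives $\Delta\to0$ and $\kappa=o(\sqrt n)$. We expand the square in \eqref{eq.jensen}. By Lemma \ref{lem.keyl} and the Lipschitz property of $c$, we have $\E_\rho c(\lambda)\leq nc(\rho)+d^2\sqrt n$. The two squared terms therefore contribute at most
\[
nH_1(\rho)+(1/s-1)\,\E_\rho c(\lambda)+n\Delta\leq nH_\eta(\rho)+o(n).
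\]
For the cross term we condition on $(\lambda,U_u)$. By the first symmetry of $\Q_\lambda$, the conditional mean of $\Lambda_u-\hat\Lambda_u$ is $U_ub_uU_u^*$, where $b_u:=\lambda-\E_\lambda[U_u^*\hat\Lambda_uU_u]$. Since $\E_\rho\|\Lambda-n\rho\|\leq\sqrt{2nd}$, it is enough to show that $\Av_t\|b\|=o(\sqrt n)$ uniformly in $\lambda$. By \eqref{eq.close} we may replace $b_u$ by $\bar b_u:=\lambda-\E_\lambda[U_u^*\bar\Lambda_uU_u]$, which is diagonal by the second symmetry.

Let $U'$ be a conditionally independent copy of $U_u$ given $Y_{[0,u]}$, and put $V:=U_u^*U'$. The diagonal entries of $\bar b_u$ are $\E_\lambda\sum_j|V_{ij}|^2(\lambda_i-\lambda_j)$. Let $F_k$ and $F'_k$ project onto the first $k$ columns of $U_u$ and $U'$, and set $a_k:=\lambda_k-\lambda_{k+1}$. Then
\[
\|\bar b_u\|\leq\E_\lambda\sum_{i,j}|V_{ij}|^2|\lambda_i-\lambda_j|=\sum_{k<d}a_k\,\E_\lambda\|F_k-F_k'\|^2 .
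\]
Let $P_k$ project onto $k$ leading eigenvectors of $\bar\Lambda_u$. As $P_k$ is a function of $Y_{[0,u]}$,
\[
\E_\lambda\|F_k-F'_k\|^2\leq2\,\E_\lambda\|F_k-P_k\|^2=4\,\E_\lambda\big(k-\Tr(F_kP_k)\big).
\]
Furthermore
\[
a_k\big(k-\Tr(F_kP_k)\big)\leq\sum_{l<d}a_l\big(\min\{k,l\}-\Tr(F_lP_k)\big)=\lambda_1+\dots+\lambda_k-\Tr(\Lambda_uP_k).
\]
Inside the expectation, $\Lambda_u$ may be replaced by $\bar\Lambda_u$. Summing over $k$ gives $\|\bar b_u\|\leq2(c(\lambda)-\E_\lambda c(\bar\Lambda_u))$. So $\Av_t\|\bar b\|\leq2\kappa$ by \eqref{eq.spread}, and \eqref{eq.sharp} follows.

We turn to the lower bound in \eqref{eq.minimax}. Let $\Pi$ be a unitarily invariant prior with a smooth density, compactly supported among the faithful states in $\mathcal O$ with distinct eigenvalues. The Holevo problem has a smooth solution on this support. By Gill's theorem \cite{Gill}, for any sequence of measurements the lower limit of $n$ times the Bayes risk is then at least the prior mean of the Holevo bound. Applied to Keyl's measurement, this shows that the first term of \eqref{eq.bayes} is at least $n^{-1}(\int H_1\,\dd\Pi-o(1))$.

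With $V$ as above, taken at $u=t$, the second term of \eqref{eq.bayes} equals
\[
\tfrac12\,\E\sum_{i,j}|V_{ij}|^2(\gamma_i-\gamma_j)^2,
\qquad\text{while}\qquad
m_t=\tfrac12\,\E_\lambda\sum_{i,j}|V_{ij}|^2(\lambda_i-\lambda_j)^2 .
\]
By Lemma \ref{lem.keyl}, both $\gamma-\lambda/n$ and $\lambda/n-\mu$ tend to zero in probability. The gaps between the $\mu_i$ are bounded below on the support of $\Pi$. Hence $n(\gamma_i-\gamma_j)/(\lambda_i-\lambda_j)\to1$ in probability for $i\neq j$. These ratios depend only on $\lambda$. Using $m_t\geq m_\infty$, \eqref{eq.minfty} and Fatou's lemma, the second term is at least $n^{-1}((1/s-1)\int c\,\dd\Pi-o(1))$.

The Bayes risk is thus at least $n^{-1}(\int H_\eta\,\dd\Pi-o(1))$. Finally, $H_\eta$ is continuous and unitarily invariant, and faithful states with distinct eigenvalues are dense. So $\Pi$ can be chosen to make the integral arbitrarily close to $\sup_{\mathcal O}H_\eta$.
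\end{proof}

{\bf Remark.} Over all states, the constant in \eqref{eq.minimax} is $(d-1)(1+\eta^{-1/2})$. For qubits we have $\|\hat\rho-\rho\|_1^2=2\|\hat\rho-\rho\|^2$. At a state with largest eigenvalue $\mu$, the constant for the squared trace norm is therefore
\[
2H_\eta(\rho)=8\mu-4\mu^2+2(2\mu-1)(\eta^{-1/2}-1).
\]
The first two terms are the minimax risk found in \cite{GJK}.

\section{Conclusions}

We have determined how well a mixed state can be estimated by isotropic homodyne monitoring with lossy detectors. The argument consists of three steps.
\begin{itemize}
\item[I] Read backwards, the record is a classical observation of a diffusing matrix whose final value is the outcome of Keyl's measurement.
\item[II] The time ordered exponential of the record follows this matrix with mean square error at most $(\eta^{-1/2}-1)c(\lambda)$, apart from a transient.
\item[III] The lost light keeps the conditional state mixed. This limits the information in the record, whatever its length.
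\end{itemize}
Together they give the rate \eqref{eq.rate} in every dimension, and the constant \eqref{eq.H} in fixed dimension. An accuracy $\epsilon\leq1$ at rank $r$ is reached with $\lceil24rd/(\sqrt\eta\,\epsilon^2)\rceil$ copies, in a time of order $(\epsilon^2/r)\log(e+r/\epsilon^2)$.

Several questions remain. Our model has $d^2$ field channels with equal couplings, and it does not include scattering by individual systems, which breaks the conservation of $\lambda$. We have not treated the infidelity or the optimal dependence on the failure probability, both of which are known for ideal circuits \cite{PSTW}. Nor do our lower bounds exclude a better dependence on $\eta$ with other couplings or with auxiliary systems.

\appendix

\section{Appendix: Proof of Lemma \ref{lem.growth}}\label{app.growth}

We have $\Tr X_t=\Tr Y_t$, whose mean is $snt$. By summation by parts it is therefore enough to prove, for $1\leq k<d$, that
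\begin{equation}\label{eq.partial}
\E_\lambda\sum_{i\leq k}(x_t)_i\geq st\,\omega,\qquad
\omega:=\sum_{i\leq k}(\lambda_i+\delta_i)=\sum_{i\leq k}\lambda_i+\frac{k(d-k)}2 .
\end{equation}

Let $S$ be the $d\times k$ matrix formed by the first $k$ columns of $U_0$, and put $\sG:=g_uS$ and $\sH:=h_uS$. The range of $\sG$ is spanned by the first $k$ columns of $U_u$. Hence
\begin{equation}\label{eq.invariant}
\sG^*\Lambda_u=\Theta\,\sG^*
\end{equation}
for a $k\times k$ matrix $\Theta$ with trace $\lambda_1+\dots+\lambda_k$.

The It\^o rules are $\dd Z\,A\,\dd Z=\dd Y\,A\,\dd Y=\Tr(A)\mathbf 1\,\dd u$ and $\dd Z\,A\,\dd Y=s\,\Tr(A)\mathbf 1\,\dd u$. They give
\[
\dd\sG=\big(\tfrac12\dd Z+\tfrac d8\dd u\big)\sG,\qquad
\dd\sH=\big(\tfrac12\dd Y+\tfrac d8\dd u\big)\sH,
\]
and, with $\Xi:=(Z+Y)/2$,
\[
\dd(\sG^*\sH)=\sG^*\Big(\dd\Xi+\frac{(1+s)d}4\dd u\Big)\sH,\qquad
\dd\Xi\,A\,\dd\Xi=\frac{1+s}2\Tr(A)\mathbf 1\,\dd u .
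\]
As long as $\sG^*\sH$ is invertible, let $\Omega:=\sH(\sG^*\sH)^{-1}\sG^*$. This is an oblique projection of trace $k$. From $\dd\log\det A=\Tr(A^{-1}\dd A)-\frac12\Tr\big((A^{-1}\dd A)^2\big)$ we obtain
\[
\dd\log|\det\sG^*\sH|^2=2\,\mathrm{Re}\,\Tr(\Omega\,\dd\Xi)+\frac{1+s}2\,k(d-k)\,\dd u .
\]
The drift of $\Xi$ is $\frac{1+s}2\Lambda_u$, and \eqref{eq.invariant} gives $\Tr(\Omega\Lambda_u)=\Tr\,\Theta$. So $\log|\det\sG^*\sH|^2$ has the constant drift $(1+s)\omega$, whatever the position of $\sH$.

Let $P_\sG$ and $P_\sH$ be the orthogonal projections onto the ranges of $\sG$ and $\sH$. The same computation gives
\begin{align*}
\dd\log\det\sG^*\sG&=\Tr(P_\sG\,\dd Z)+\tfrac12k(d-k)\,\dd u,\\
\dd\log\det\sH^*\sH&=\Tr(P_\sH\,\dd Y)+\tfrac12k(d-k)\,\dd u .
\end{align*}
The first process has drift $\omega$. The second has a bounded drift, which we call $\alpha_u$, and its martingale part has a bounded integrand.

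Now consider
\[
D_u:=\log\det\sG^*\sG+\log\det\sH^*\sH-\log|\det\sG^*\sH|^2 .
\]
It starts at zero and is nonnegative, by Cauchy--Schwarz in the $k$-th exterior power. Its drift is $\alpha_u-s\omega$. Let $\tau_R$ be the first time $D$ reaches $R$, which precedes any zero of $\det\sG^*\sH$. The stopped process and its drift are bounded, so
\[
R\,\Q_\lambda(\tau_R\leq t)\leq\E_\lambda D_{t\wedge\tau_R}=\E_\lambda\int_0^{t\wedge\tau_R}(\alpha_u-s\omega)\,\dd u .
\]
The right side is bounded uniformly in $R$, which shows that $\Q_\lambda(\tau_R\leq t)\to0$. It is also nonnegative. By dominated convergence,
\[
\E_\lambda\log\det(S^*h_t^*h_tS)=\E_\lambda\int_0^t\alpha_u\,\dd u\geq st\,\omega .
\]
The determinant on the left is at most the product of the $k$ largest eigenvalues of $h_t^*h_t$. This proves \eqref{eq.partial}. \qed

\section{Appendix: Proof of Lemma \ref{lem.potential}}\label{app.potential}

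Let $\phi$ be a smooth, unitarily invariant function on the Hermitian matrices, whose gradient is Lipschitz with constant $\ell$. By \eqref{eq.gh}, the process $X_u$ is driven in the Stratonovich sense by the vector fields $\mathcal D_a$ whose flows are $X\mapsto\log(e^{\alpha T_a/2}e^Xe^{\alpha T_a/2})$. Thus
\[
\dd\phi(X_u)=\sum_a\mathcal D_a\phi\,\dd Y_a+\tfrac12\sum_a\mathcal D_a^2\phi\,\dd u .
\]

Suppose that $X$ has distinct eigenvalues $x_i$, and work in its eigenbasis. Second order perturbation theory, applied to $e^{X/2}e^{\alpha T}e^{X/2}$, shows that the eigenvalues along the flow generated by $T$ are
\[
x_i+\alpha T_{ii}+\frac{\alpha^2}2\sum_{j\neq i}|T_{ij}|^2\coth\frac{x_i-x_j}2+O(\alpha^3).
\]
Write $\phi_i$ and $\phi_{ii}$ for the derivatives of $\phi$ with respect to $x_i$. We have $\sum_a|(T_a)_{ij}|^2=1$, and $\sum_a(T_a)_{ii}(T_a)_{jj}=0$ for $i\neq j$. Therefore
\[
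\mathcal D_a\phi=\Tr(T_a\nabla\phi),\qquad
\sum_a\mathcal D_a^2\phi=\sum_i\phi_{ii}+\sum_{i<j}(\phi_i-\phi_j)\coth\frac{x_i-x_j}2 .
\]
Here $\phi_{ii}\leq\ell$. Comparing the gradients at $x$ and at $x$ with two entries exchanged gives $|\phi_i-\phi_j|\leq\ell|x_i-x_j|$. Since $\coth y\leq1+1/y$ for $y>0$,
\begin{equation}\label{eq.laplacian}
\sum_a\mathcal D_a^2\phi\leq c(\nabla\phi)+\ell d^2 .
\end{equation}
By continuity, \eqref{eq.laplacian} and the formula for $\mathcal D_a\phi$ hold for all $X$.

The function $\Phi(\cdot,u)$ is the convex conjugate of a $\theta(u)$-strongly convex function. Its gradient is the maximizer $M$, and is Lipschitz with constant $1/\theta(u)$. By the envelope theorem $\Phi$ is jointly $C^1$, with
\[
\partial_u\Phi=-\tfrac12c(M)-\tfrac12\theta_1\|M\|^2 .
\]
Convolve $\Phi$ in the variable $X$ with a smooth radial probability density of small support. This preserves unitary invariance and the Lipschitz constant of the gradient. Apply It\^o's formula, \eqref{eq.laplacian} and \eqref{eq.model} to the smoothed function, and take expectations. The first derivatives are bounded and converge pointwise as the support shrinks, and the function itself converges uniformly. In the limit the two terms containing $c(M_u)$ cancel, leaving
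\[
\E_\lambda\Phi(X_t,t)-\Phi(0,0)\leq\E_\lambda\int_0^t\Big(s\,\Tr(M_u\Lambda_u)-\frac{\theta_1}2\|M_u\|^2+\frac{d^2}{2\theta(u)}\Big)\dd u .
\]
Since $\Phi(0,0)\leq0$, the lemma follows. \qed

\begin{thebibliography}{99}\small

\bibitem{AS} G. Aubrun, S. Szarek, {\it Alice and Bob Meet Banach}, American Mathematical Society (2017).

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, {\it Analysis and Geometry of Markov Diffusion Operators}, Springer (2014).

\bibitem{BC} S. L. Braunstein, C. M. Caves, Statistical distance and the geometry of quantum states, Phys. Rev. Lett. 72, 3439 (1994).

\bibitem{CHLLS} S. Chen, B. Huang, J. Li, A. Liu, M. Sellke, When does adaptivity help for quantum state learning?, Proc. FOCS (2023).

\bibitem{DGG} R. Demkowicz-Dobrza\'nski, W. G\'orecki, M. Gu\c{t}\u{a}, Multi-parameter estimation beyond quantum Fisher information, J. Phys. A 53, 363001 (2020).

\bibitem{DTPW} A. C. Doherty, S. M. Tan, A. S. Parkins, D. F. Walls, State determination in continuous measurement, Phys. Rev. A 60, 2380 (1999).

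\bibitem{GJM} S. Gammelmark, B. Julsgaard, K. M{\o}lmer, Past quantum states of a monitored system, Phys. Rev. Lett. 111, 160401 (2013).

\bibitem{Gill} R. D. Gill, Conciliation of Bayes and pointwise quantum state estimation, in {\it Quantum Stochastics and Information}, World Scientific (2008); arXiv:math/0512443.

\bibitem{GJK} M. Gu\c{t}\u{a}, B. Janssens, J. Kahn, Optimal estimation of qubit states with continuous time measurements, Commun. Math. Phys. 277, 127 (2008).

\bibitem{HHJWY} J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu, Sample-optimal tomography of quantum states, IEEE Trans. Inform. Theory 63, 5628 (2017).

\bibitem{Holevo} A. S. Holevo, {\it Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland (1982).

\bibitem{HP} R. L. Hudson, K. R. Parthasarathy, Quantum It\^o's formula and stochastic evolutions, Commun. Math. Phys. 93, 301 (1984).

\bibitem{Jackson} C. S. Jackson, How to implement the generalized-coherent-state POVM via nonadaptive continuous isotropic measurement, arXiv:1903.02045.

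\bibitem{JC} C. S. Jackson, C. M. Caves, How to perform the coherent measurement of a curved phase space by continuous isotropic measurement. I, Quantum 7, 1085 (2023).

\bibitem{KG} J. Kahn, M. Gu\c{t}\u{a}, Local asymptotic normality for finite dimensional quantum systems, Commun. Math. Phys. 289, 597 (2009).

\bibitem{KLMR} U. Keskin, J. Luo, M. Majid, M. Radzihovsky, Tight lower bounds for state tomography with limited entanglement, arXiv:2609.05718.

\bibitem{Keyl} M. Keyl, Quantum state estimation and large deviations, Rev. Math. Phys. 18, 19 (2006).

\bibitem{LT} A. Lowe, X. Tan, Random dimension reduction and learning symmetric properties of quantum states, arXiv:2606.23592.

\bibitem{MN} S. K. Mitter, N. J. Newton, Information and entropy flow in the Kalman--Bucy filter, J. Stat. Phys. 118, 145 (2005).

\bibitem{NZ} A. Nayak, X. Zhou, Optimal low-rank quantum state tomography with bounded-sample joint measurements, arXiv:2609.10514.

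\bibitem{NRW} J. R. Norris, L. C. G. Rogers, D. Williams, Brownian motions of ellipsoids, Trans. Amer. Math. Soc. 294, 757 (1986).

\bibitem{OW} R. O'Donnell, J. Wright, Efficient quantum tomography, Proc. STOC (2016).

\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang, J. Wright, Mixed state tomography reduces to pure state tomography, arXiv:2511.15806.

\bibitem{PSW} A. Pelecanos, J. Spilecki, J. Wright, The debiased Keyl's algorithm: a new unbiased estimator for full state tomography, arXiv:2510.07788.

\bibitem{SSW} T. Scharnhorst, J. Spilecki, J. Wright, Optimal lower bounds for quantum state tomography, arXiv:2510.07699.

\bibitem{SS} S. Shalev-Shwartz, Online learning and online convex optimization, Found. Trends Mach. Learn. 4, 107 (2012).

\bibitem{SJRKD} E. Shojaee, C. S. Jackson, C. A. Riofr\'{\i}o, A. Kalev, I. H. Deutsch, Optimal pure-state qubit tomography via sequential weak measurements, Phys. Rev. Lett. 121, 130404 (2018).

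\bibitem{SJD} A. Silberfarb, P. S. Jessen, I. H. Deutsch, Quantum state reconstruction via continuous measurement, Phys. Rev. Lett. 95, 030402 (2005).

\bibitem{Tsang} M. Tsang, Approaching the ultimate limit of quantum multiparameter estimation by many-body physics, arXiv:2603.17955.

\bibitem{WM} H. M. Wiseman, G. J. Milburn, {\it Quantum Measurement and Control}, Cambridge University Press (2010).

\bibitem{YOPG} S. Yoshida, K. Okigami, P. M. Posta, D. Grinko, Optimal learning of covariant quantum states and channels, arXiv:2609.39280.

\end{thebibliography}

\end{document}
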